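# An Asymptotically Uniformly Most Powerful Conditional Moment Test and Its Minimax Deficiency

Claude

*Autonomous unpublished manuscript*

## Abstract

We construct a kernel specification test for conditional moment restrictions that has valid level at every sample size, with unknown and possibly unidentified parameters. Against every fixed alternative, it matches both error probabilities of any valid competitor, even one designed for that alternative, using a vanishing fraction of additional data. We then determine how much additional data is needed. Suppose the competitor has $n$ observations and level $e^{-u}$, and the alternative has smoothness $s$ in $d$ conditioning variables. The minimax number of extra observations is of order $\sqrt{n/u}\,u^{d/(2s+d)}$ if $s>d/2$ and $n^{d/(2s+d)}$ if $s<d/2$. Our test attains these orders, and no test improves on them at any level between a small constant and $e^{-cn}$.

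## 1 INTRODUCTION

Regression, instrumental variable and rational expectations models are commonly specified by a conditional moment restriction (CMR): at the true parameter, a residual has mean zero given some of the data. Many consistent tests of this hypothesis exist. Integrated conditional moment tests check a continuum of unconditional moments (Bierens, 1982), and smooth tests estimate the conditional mean (Zheng, 1996). The kernel conditional moment (KCM) test of Muandet, Jitkrittum and Kübler (2020) measures the largest moment violation over the unit ball of a reproducing kernel Hilbert space (RKHS).

Muandet et al. compared these tests by simulation and left the effect of parameter estimation open. Later work gives the asymptotic level and local power of kernel tests with estimated parameters (Escanciano, 2024; Li, Lu and Song, 2026). It does not say whether there is a best test. Local asymptotics cannot single one out, since every test has appreciable local power in only finitely many directions (Janssen, 2000). For finitely many *unconditional* moments, large deviations do give an answer, namely empirical likelihood (Kitamura, 2001). We know of no counterpart for conditional moments.

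We give such a counterpart and then measure its cost. Our benchmark is an oracle that knows the alternative and may use any valid test.

1. We define a penalized kernel empirical likelihood test. Its critical value is $\log(1/\alpha)$ at every sample size (Theorem 3.1).
2. Against every alternative, with no smoothness assumption, this test does as well with $(1+o(1))n$ observations as the oracle does with $n$ (Theorem 4.1).
3. We bound the number of extra observations, called the *deficiency* (Hodges and Lehmann, 1970), for any kernel (Theorem 4.2). Over smoothness classes, *the resulting order is the smallest that any test can achieve* (Corollary 4.1 and Theorem 4.3).

The third item is the main result. It shows that the dimension of the conditioning variable affects only a lower-order term of the required sample size. Proofs are collected in Appendix A.

## 2 BACKGROUND

### 2.1 CONDITIONAL MOMENT RESTRICTIONS

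Let $Z_1,Z_2,\dots$ be independent copies of $Z$, which takes values in a closed set $\mathcal Z\subseteq\mathbb R^p$. Let $X\in\mathcal X\subseteq\mathbb R^d$ be a subvector of $Z$. Given a residual $\psi:\mathcal Z\times\Theta\to\mathbb R^q$ and a tail function $\omega\ge0$, the null hypothesis is
$$
\mathcal P_0=\bigcup_{\theta\in\Theta}\mathcal P_\theta,\qquad 
\mathcal P_\theta=\{Q:\ \mathbb E_Q\,\omega(Z)\le1,\ \ \mathbb E_Q[\psi(Z;\theta)\mid X]=0\text{ a.s.}\}.
$$
If $\mathcal Z$ is compact we take $\omega=0$, and $\mathcal P_0$ is the usual hypothesis of correct specification. For unbounded residuals some tail restriction is needed, since otherwise no valid test need have power above its level (Bahadur and Savage, 1956). In a linear model one may take $\omega(z)=|z|^2/m$, where $m$ is a known bound on the second moment.

A test $\varphi:\mathcal Z^n\to[0,1]$ has *level* $\alpha$ if $\mathbb E_Q\varphi\le\alpha$ for all $Q\in\mathcal P_0$. Its type II error at $P$ is $\mathbb E_P(1-\varphi)$. Throughout, $u=\log(1/\alpha)$, and KL denotes relative entropy.

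### 2.2 REPRODUCING KERNELS

Let $k$ be a kernel on $\mathcal X$ with RKHS $\mathcal F$. Muandet et al. use the feature map and kernel
$$
\xi_\theta(z)=\psi(z;\theta)k(x,\cdot)\in\mathcal F^q,\qquad h_\theta(z,z')=\psi(z;\theta)^\top\psi(z';\theta)k(x,x').
$$
The KCM statistic averages $h_\theta(Z_i,Z_j)$ over $i\ne j$. We measure the complexity of $k$ by
$$
\Gamma_k(y)=\sup_{n,\,x_1,\dots,x_n}\log\det\Big(I+\frac yn\,[k(x_i,x_j)]_{i,j\le n}\Big),\qquad
\rho_k(y)=\min_{j=0,1,\dots}\{y2^{-j}+\Gamma_k(2^j)+j+1\}.
$$

### 2.3 MAIN ASSUMPTIONS

The following hold throughout.

**(A1)** $\Theta$ is a compact metric space and $\psi$ is jointly continuous.

**(A2)** $\omega$ is continuous, has compact sublevel sets, and satisfies $\inf\omega<1$. For every $\delta>0$ there is $C_\delta$ with $\sup_\theta|\psi(z;\theta)|\le\delta\omega(z)+C_\delta$.

**(A3)** $k$ is continuous, $k(x,x)\le1$, and $\iint k\,d\mu\,d\mu>0$ for every nonzero finite signed measure $\mu$.

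No identification, rank or differentiability condition is imposed. The set $\Theta$ may be infinite dimensional, as in nonparametric instrumental variable regression over a compact class. Gaussian and Matérn kernels satisfy (A3).

## 3 KERNEL EMPIRICAL LIKELIHOOD TEST

For $a=(f,b)\in\mathcal F^q\times[0,\infty)$, put $\|a\|^2=\|f\|_{\mathcal F^q}^2+b^2$ and
$$
W_{a,\theta}(z)=1+f(x)^\top\psi(z;\theta)+b\,(\omega(z)-1).
$$
This variable has mean at most one under $\mathcal P_\theta$. For integers $L\ge2$, let
$$
A_{\theta,L}=\{a:\ (1+\omega)/L\le W_{a,\theta}\le L(1+\omega)\text{ on }\mathcal Z\},
$$
which is closed and convex. Let $G_\theta$ be the $n\times n$ matrix with entries
$$
\frac{h_\theta(Z_i,Z_j)+(\omega(Z_i)-1)(\omega(Z_j)-1)}{(1+\omega(Z_i))(1+\omega(Z_j))}.
$$
With $\pi_{L,j}=[L(L-1)(j+1)(j+2)]^{-1}$, define
$$
T_n(\theta)=\sup_{L\ge2,\ j\ge0}\ \sup_{a\in A_{\theta,L}}\Big\{\sum_{i=1}^n\log W_{a,\theta}(Z_i)-\frac{n\|a\|^2}{2^{j+1}}-\frac{L^2}2\log\det\Big(I+\frac{2^j}nG_\theta\Big)+\log\pi_{L,j}\Big\}.\tag{1}
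$$

**Definition 3.1.** The *kernel empirical likelihood (KEL) test* at level $\alpha$ rejects when $T_n:=\inf_\theta T_n(\theta)\ge\log(1/\alpha)$.

The inner problem in (1) is a concave maximization. To see the link with KCM, set $b=0$, drop the constraint, and linearize the logarithm. The maximum of the first two terms is then $2^{j-1}n^{-1}\sum_{i,i'}h_\theta(Z_i,Z_{i'})$, the V-statistic form of KCM. The determinant pays for fitting the instrument $f$ to the data.

**Theorem 3.1.** *For every $n$, $\theta$ and $Q\in\mathcal P_\theta$, we have $\mathbb E_Q\exp T_n(\theta)\le1$. Hence the KEL test has level $\alpha$.*

Our bounds on $T_n$ are all obtained by comparison with measurable statistics, so they hold for outer probabilities.

## 4 OPTIMALITY

### 4.1 EFFICIENCY AGAINST EVERY ALTERNATIVE

**Theorem 4.1.** *Let $P\notin\mathcal P_0$ be any law on $\mathcal Z$, and let $\varepsilon>0$ and $A<\infty$. For all sufficiently large $n$, the following holds simultaneously for all $\alpha,\beta\in[e^{-An},1/2]$.*

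*If some level-$\alpha$ test with $n$ observations has type II error at most $\beta$ at $P$, then so does the level-$\alpha$ KEL test with any $N\ge(1+\varepsilon)n$ observations.*

*The restriction $\alpha,\beta\ge e^{-An}$ can be dropped if $\mathrm{KL}(P\|Q)<\infty$ and $\mathrm{KL}(Q'\|P)<\infty$ for some $Q,Q'\in\mathcal P_0$.*

Under the last condition, the ratio of the sample sizes required by the KEL test and by the oracle tends to one as $\min(\alpha,\beta)\to0$ in any manner. In particular, the Bahadur ($\alpha\to0$), Hodges–Lehmann ($\beta\to0$) and Chernoff ($\alpha=\beta\to0$) efficiencies all equal one, for every kernel satisfying (A3).

The KCM statistic with a deterministic critical value lacks this property. Take $\psi=Y\in\{-1,1\}$, with $X$ uniform on $[0,1]$ and $\mathbb E[Y|X]=\frac12\cos(2\pi jX)$. The statistic converges to some $m_j>0$, and $m_j\to0$ as $j\to\infty$. Under a null law with constant $X$, it exceeds $2m_j$ with probability at least $e^{-Cnm_j}$ for large $j$ and $n$. Its power therefore vanishes at smaller levels. The test based on $\prod_i(1+\frac12Y_i\cos2\pi jX_i)$ has power tending to one at level $e^{-cn}$, with $c$ independent of $j$. So the Bahadur efficiency of KCM can be arbitrarily small.

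### 4.2 THE NUMBER OF EXTRA OBSERVATIONS

From now on $\mathcal Z$ is compact, $\omega=0$, $\Theta\subset\mathbb R^r$, and $\psi$ is Lipschitz in $\theta$ uniformly in $z$.

**Definition 4.1.** An alternative $P$ is *$B$-regular* if, for every $\theta\in\Theta$:

(i) $\mathbb E_P\big|\mathbb E_P[\psi(Z;\theta)|X]\big|^2\ge1/B$;

(ii) for every $t\in(0,1]$ there is a measurable $\lambda=\lambda_{\theta,t}:\mathcal X\to\mathbb R^q$, pointwise continuous in $t$, such that $|\lambda|\le B$, $1+t\lambda(x)^\top\psi(z;\theta)\ge1/B$ on $\mathcal Z$, and
$$
\mathbb E_P\big[\psi(Z;\theta)\,\{1+t\lambda(X)^\top\psi(Z;\theta)\}^{-1/t}\,\big|\,X\big]=0.\tag{2}
$$

The functions $\lambda_{\theta,t}$ are the conditional Cressie–Read multipliers. The case $t=1$ is empirical likelihood and $t\to0$ is exponential tilting. They serve as the oracle's instruments, with $t$ of order $\sqrt{u/n}$. The law of $X$ need not have a density.

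**Theorem 4.2.** *Let $P$ be $B$-regular. Suppose each $\lambda_{\theta,t}$ is within uniform distance $\delta$ of an element of $\mathcal F^q$ of norm at most $\Lambda$, where $\Lambda\ge1$. There is a constant $C_*$, depending only on $B$, $\psi$ and $\Theta$, with the following property.*

*Let $\varphi$ be any test based on $Z_1,\dots,Z_n$ with level $\alpha=e^{-u}\le1/2$ and type II error $\beta\le1/2$ at $P$. For every integer $\Delta$ with*
$$
C_*\Big\{\sqrt{n/u}\;\rho_k(u\Lambda^2)+n\delta^2\Big\}\le\Delta\le n,\tag{3}
$$
*we have*
$$
\mathbb E_P\big[\varphi\,\mathbf 1\{T_{n+\Delta}<u\}\big]\le\beta e^{-\Delta/C_*}.\tag{4}
$$
*In particular, the KEL test with $n+\Delta$ observations has type II error at most $\beta(1+e^{-\Delta/C_*})$.*

Inequality (4) compares the tests on the same data. When $\varphi$ rejects, the KEL test also rejects after $\Delta$ more observations, outside an event much rarer than a type II error of $\varphi$. Since $\Gamma_k(y)\le y$, the left side of (3) is always $O(\Lambda\sqrt n+n\delta^2)$. Instruments in a fixed RKHS ball thus cost $O(\sqrt n)$ observations in any dimension.

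For sharp rates, let $\mathcal X=[0,1]^d$. Let $\mathcal A_s(B)$ be the set of $B$-regular alternatives whose $\lambda_{\theta,t}$ all have Sobolev $H^s$ and Hölder $C^s$ norms at most $B$. A fixed $P\notin\mathcal P_0$ satisfies (i) for some $B$ by compactness. It lies in some $\mathcal A_s(B)$ in each of the following cases.

* *Binary regression.* Let $Y\in\{0,1\}$ and $\psi=Y-m_\theta(X)$. Suppose $m_\theta$ and $p(x)=P(Y=1|x)$ are bounded in $H^s\cap C^s$ and bounded away from 0 and 1, uniformly in $\theta$. With $g=\operatorname{logit}p-\operatorname{logit}m_\theta$, equation (2) is solved by $t\lambda=(e^{tg}-1)/(1-m_\theta+m_\theta e^{tg})$. Thus $\lambda$ is a smooth function of $(t,p,m_\theta)$.
* *General residuals with moderate violation.* Let $Z=(X,Y)$ and $|\psi|\le1$. Suppose $\psi$ and the conditional density of $Y$, relative to a fixed finite measure, have $\lceil s\rceil+1$ bounded derivatives in $x$. Suppose also that $\mathbb E[\psi\psi^\top|x]\succeq\kappa I$ and $|\mathbb E[\psi|x]|\le\kappa/10$ for all $x,\theta$. Then (2) is the first-order condition of a $0.4\kappa$-strongly convex problem on $|\lambda|\le1/2$. Its solution has $|\lambda|\le1/4$ and is smooth by the implicit function theorem.

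Define
$$
\Delta_s(n,u)=\begin{cases}\sqrt{n/u}\;u^{d/(2s+d)},&s\ge d/2,\\ n^{d/(2s+d)},&s<d/2.\end{cases}
$$

**Corollary 4.1.** *Let $s\ne d/2$. There is a kernel depending only on $(s,d,n)$ for which (4) holds with $\Delta=\lceil C\Delta_s(n,u)\rceil$, for all large $n$, all $P\in\mathcal A_s(B)$ and all tests $\varphi$ as in Theorem 4.2. For $s>d/2$ one can use the fixed Matérn kernel with RKHS $H^s$. For $s=d/2$ the conclusion holds with an extra factor $\log n$ in $\Delta$.*

### 4.3 NO TEST NEEDS FEWER

The converse holds already in the simplest model, which has no unknown parameter.

**Theorem 4.3.** *Let $\mathcal Z=[0,1]^d\times\{-1,1\}$, $\psi=Y$ and $s>0$. There are positive constants $B,c,u_0,n_0$ such that the following holds for $n\ge n_0$ and $u_0\le u\le cn$.*

*For every test $\varphi'$ of level $e^{-u}$ that uses at most $n+c\Delta_s(n,u)$ observations, there are $P\in\mathcal A_s(B)$ and a test of level $e^{-u}$ with $n$ observations and type II error $\beta\le1/2$ at $P$, such that*
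$$
\mathbb E_P(1-\varphi')>e^{c\Delta_s(n,u)}\beta .
$$

Thus $\Delta_s$ is the minimax order of the deficiency for $s\neq d/2$. For $s>d/2$ it falls from $\sqrt n$ at a fixed level to $n^{d/(2s+d)}$ at exponentially small levels. For $s<d/2$ it does not depend on the level.

## 5 RELATED WORK

**Conditional moment tests.** Empirical likelihood tests of a CMR go back to Tripathi and Kitamura (2003). Empirical likelihood with an RKHS multiplier, which supplies the first two terms of (1), was proposed for estimation by Kremer et al. (2022). Minimizing a statistic over $\theta$ is a standard route to identification-robust tests; see Antoine and Lavergne (2026). Minimax separation rates (Guerre and Lavergne, 2002) describe the hardest alternatives near the null. Our benchmark is the best test for each fixed alternative.

**Large deviation optimality.** Hoeffding (1965) proved that the likelihood ratio test has optimal error exponents on a finite alphabet. Tusnády (1977) treated general spaces by refining partitions, and Zeitouni and Gutman (1991) by enlarging rejection regions. Kitamura (2001), Kitamura, Santos and Shaikh (2012) and Canay and Otsu (2012) treat finitely many unconditional moments. Zhu et al. (2019) obtain the optimal fixed-level exponent for kernel goodness-of-fit tests. Our use of Sanov's theorem in Theorem 4.1 comes from this line of work. The theorem adds an explicit statistic for infinitely many moments with nuisance parameters, finite-sample validity, and a comparison that is uniform in both error probabilities.

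**Testing by betting.** Turning a regret bound into a tail bound is an established idea (Rakhlin and Sridharan, 2017). Agrawal, Juneja and Koolen (2021) apply it to empirical likelihood for a mean under a moment bound, and Shekhar and Ramdas (2024) bet with RKHS functions. Theorem 3.1 uses the online Newton step (Hazan, Agarwal and Kale, 2007; Calandriello, Lazaric and Valko, 2017). The duality between optimal bets and information projections is developed by Grünwald, de Heide and Koolen (2024) and Larsson, Ramdas and Ruf (2025). Their main criterion, logarithmic growth, corresponds to $t=1$ in (2).

**Deficiency.** Likelihood ratio tests in exponential families have logarithmic Bahadur deficiency (Kallenberg, 1981). At a fixed level on a finite alphabet, Hoeffding's test loses a term of order $\sqrt n$ in the log type II error (Harsha, Ravi and Koch, 2022). These are finite-dimensional analogues of the two ends of our range of levels. We are not aware of earlier minimax deficiency rates over nonparametric alternatives.

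## 6 CONCLUSION

One kernel test of a conditional moment model is, to first order in sample size, as powerful as the best test for each alternative. Over smoothness classes, the remaining cost has the minimax order $\Delta_s(n,u)$.

The results concern fixed alternatives, independent data and continuous residuals, so quantile restrictions are not covered. The deficiency bounds also require a compact sample space and Definition 4.1, and a logarithmic gap remains at $s=d/2$. We have not optimized the constants in (1) or studied the test numerically.

## References

Agrawal, S., Juneja, S. and Koolen, W. (2021). Regret minimization in heavy-tailed bandits. *COLT*.

Antoine, B. and Lavergne, P. (2026). Pivotal and identification-robust nonparametric inference in linear IV models. arXiv:2606.12185.

Bahadur, R. and Savage, L. (1956). The nonexistence of certain statistical procedures in nonparametric problems. *Ann. Math. Statist.*

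Bierens, H. (1982). Consistent model specification tests. *J. Econometrics*.

Birman, M. and Solomyak, M. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mat. Sbornik*.

Calandriello, D., Lazaric, A. and Valko, M. (2017). Second-order kernel online convex optimization with adaptive sketching. *ICML*.

Canay, I. and Otsu, T. (2012). Hodges–Lehmann optimality for testing moment conditions. *J. Econometrics*.

Dembo, A. and Zeitouni, O. (1998). *Large Deviations Techniques and Applications*. Springer.

Escanciano, J. C. (2024). A Gaussian process approach to model checks. *Ann. Statist.*

Grünwald, P., de Heide, R. and Koolen, W. (2024). Safe testing. *JRSS B*.

Guerre, E. and Lavergne, P. (2002). Optimal minimax rates for nonparametric specification testing in regression models. *Econometric Theory*.

Harsha, K., Ravi, J. and Koch, T. (2022). Second-order asymptotics of Hoeffding-like hypothesis tests. *IEEE ITW*.

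Hazan, E., Agarwal, A. and Kale, S. (2007). Logarithmic regret algorithms for online convex optimization. *Machine Learning*.

Hodges, J. and Lehmann, E. (1970). Deficiency. *Ann. Math. Statist.*

Hoeffding, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.*

Janssen, A. (2000). Global power functions of goodness of fit tests. *Ann. Statist.*

Kallenberg, W. (1981). Bahadur deficiency of likelihood ratio tests in exponential families. *J. Multivariate Anal.*

Kitamura, Y. (2001). Asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica*.

Kitamura, Y., Santos, A. and Shaikh, A. (2012). On the asymptotic optimality of empirical likelihood for testing moment restrictions. *Econometrica*.

Kremer, H., Zhu, J.-J., Muandet, K. and Schölkopf, B. (2022). Functional generalized empirical likelihood estimation for conditional moment restrictions. *ICML*.

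Larsson, M., Ramdas, A. and Ruf, J. (2025). The numeraire e-variable and reverse information projection. *Ann. Statist.*

Li, Y., Lu, H. and Song, X. (2026). Kernel minimum distance estimation and testing with conditional moment restrictions: a unified framework. arXiv:2607.16605.

Muandet, K., Jitkrittum, W. and Kübler, J. (2020). Kernel conditional moment test via maximum moment restriction. *UAI*.

Rakhlin, A. and Sridharan, K. (2017). On equivalence of martingale tail bounds and deterministic regret inequalities. *COLT*.

Shekhar, S. and Ramdas, A. (2024). Nonparametric two-sample testing by betting. *IEEE Trans. Inf. Theory*.

Sion, M. (1958). On general minimax theorems. *Pacific J. Math.*

Tripathi, G. and Kitamura, Y. (2003). Testing conditional moment restrictions. *Ann. Statist.*

Tusnády, G. (1977). On asymptotically optimal tests. *Ann. Statist.*

Zeitouni, O. and Gutman, M. (1991). On universal hypotheses testing via large deviations. *IEEE Trans. Inf. Theory*.

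Zheng, J. (1996). A consistent test of functional form via nonparametric estimation techniques. *J. Econometrics*.

Zhu, S., Chen, B., Yang, P. and Chen, Z. (2019). Universal hypothesis testing with kernels: asymptotically optimal tests for goodness of fit. *AISTATS*.

# Appendix

## A Proofs

### A.1 Proof of Theorem 3.1

Fix $\theta,L,j$ with $A_{\theta,L}\neq\emptyset$. Put $\tau^2=2^j/n$ and $\zeta_i=(\xi_\theta(Z_i),\omega(Z_i)-1)$, so that $W_a(Z_i)=1+\langle a,\zeta_i\rangle$. Let $a_1$ be the element of least norm in $A_{\theta,L}$, and set
$$
g_i=\zeta_i/W_{a_i}(Z_i),\qquad V_i=\tau^{-2}I+L^{-2}\sum_{l\le i}g_l\otimes g_l .
$$
Let $a_{i+1}$ be the projection of $a_i+V_i^{-1}g_i$ onto $A_{\theta,L}$ in the norm $\|\cdot\|_{V_i}$.

Fix $a\in A_{\theta,L}$. Then $y_i=\langle a-a_i,g_i\rangle=W_a(Z_i)/W_{a_i}(Z_i)-1$ lies in $(-1,L^2-1]$, where $\log(1+y)\le y-y^2/(2L^2)$. Projection does not increase distances, so
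$$
\|a_{i+1}-a\|_{V_i}^2\le\|a_i-a\|^2_{V_{i-1}}+y_i^2/L^2-2y_i+\langle g_i,V_i^{-1}g_i\rangle .
$$
With $D_i=\det(\tau^2V_i)$,
$$
L^{-2}\langle g_i,V_i^{-1}g_i\rangle=1-D_{i-1}/D_i\le\log(D_i/D_{i-1}).
$$
Since $W_{a_i}\ge(1+\omega)/L$, we have $D_n\le\det(I+\tau^2G_\theta)$. Also $\|a_1-a\|\le\|a\|$. Summing over $i$ gives
$$
\sum_i\log W_a(Z_i)-\frac{\|a\|^2}{2\tau^2}-\frac{L^2}2\log\det(I+\tau^2G_\theta)\le\sum_i\log W_{a_i}(Z_i).
$$
Each $a_i$ depends only on $Z_1,\dots,Z_{i-1}$, so $\mathbb E_Q\prod_iW_{a_i}(Z_i)\le1$ for $Q\in\mathcal P_\theta$. Bound the supremum over $(L,j)$ in $\exp T_n(\theta)$ by a sum, and use $\sum\pi_{L,j}=1$. The level follows from Markov's inequality and $T_n\le T_n(\theta)$. ∎

### A.2 Proof of Theorem 4.1

Laws carry the weak topology. We use the following facts (Dembo and Zeitouni, 1998, §6.2; Sion, 1958).

* $\mathrm{KL}(R\|Q)=\sup_{g\in C_b}\{\mathbb E_Rg-\mathbb E_Qe^g+1\}$. It is jointly lower semicontinuous and has compact sublevel sets in $R$.
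* The empirical law $\hat P_N$ satisfies $\limsup N^{-1}\log P(\hat P_N\in F)\le-\inf_{R\in F}\mathrm{KL}(R\|P)$ for closed $F$.
* For a separately continuous convex–concave function on two convex sets, one of them compact, infimum and supremum can be exchanged.

The set $\mathcal W=\{Q:\mathbb E_Q\omega\le1\}$ is convex and compact. By (A1) and (A2),
$$
\sup_z\frac{|\psi(z;\theta')-\psi(z;\theta)|}{1+\omega(z)}\to0\quad\text{as }\theta'\to\theta,\tag{5}
$$
and $\psi$ is uniformly integrable over $\mathcal W$. So $(Q,\theta)\mapsto\mathbb E_Q[f^\top\psi]$ is continuous on $\mathcal W\times\Theta$ for each $f\in\mathcal F^q$. By (A3), $Q\in\mathcal W$ lies in $\mathcal P_\theta$ exactly when all these expectations vanish. Hence $\mathcal P_\theta$ is convex and compact, and $\mathcal P_0$ is compact. Put $K(R)=\min_{Q\in\mathcal P_0}\mathrm{KL}(R\|Q)$, with $\min\emptyset=\infty$.

**Lemma A.1.** *If $\kappa<K(R)$, there is an open neighborhood $O$ of $R$ such that, for all large $N$, $\hat P_N\in O$ implies $T_N>N\kappa$.*

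*Proof.* Fix $\kappa'\in(\kappa,K(R))$ and $\theta$. We first find $g\in C_b$ with
$$
\mathbb E_Rg>\kappa',\qquad\sup_{Q\in\mathcal P_\theta}\mathbb E_Qe^g<1.
$$
If $\mathcal P_\theta$ is empty, take a constant. Otherwise the minimax theorem gives $g$ with $\mathbb E_Rg-m+1>\kappa'$, where $m=\max_{\mathcal P_\theta}\mathbb E_Qe^g$. Since $\log m\le m-1$, it suffices to subtract slightly more than $\log m$ from $g$.

For $Q\in\mathcal W\setminus\mathcal P_\theta$, the infimum of $\mathbb E_Q[e^g-f^\top\psi]$ over $f\in\mathcal F^q$ is $-\infty$. A second use of the minimax theorem therefore gives $f$ and $\delta>0$ with
$$
\max_{Q\in\mathcal W}\mathbb E_Q[e^g-f^\top\psi(\cdot;\theta)]\le1-4\delta .
$$
Restrict this problem to finitely supported $Q$. It has one linear constraint, which is strictly feasible because $\inf\omega<1$. Lagrange duality gives $b\ge0$ with $e^g-f^\top\psi-b(\omega-1)\le1-4\delta$ on $\mathcal Z$. For $a=(f,b+2\delta)$ this reads $W_{a,\theta}\ge e^g+2\delta(1+\omega)$.

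By (5) and (A2), there is an $L$ such that $a\in A_{\theta',L}$ and $W_{a,\theta'}\ge e^g$ for all $\theta'$ near $\theta$. Cover $\Theta$ by finitely many such neighborhoods, with functions $g_1,\dots,g_J$, and let $O=\{R':\min_l\mathbb E_{R'}g_l>\kappa'\}$.

The diagonal of $G_{\theta'}$ is uniformly bounded. With $2^j\asymp\sqrt N$, the penalties in (1) are therefore $O(\sqrt N)$, uniformly in $\theta'$ and the data. Thus $T_N\ge N\kappa'-O(\sqrt N)$ when $\hat P_N\in O$. ∎

Suppose the first claim of the theorem fails along a sequence $n\to\infty$, with tests $\varphi_n$ and numbers $\alpha_n,\beta_n,N_n$. Pass to a subsequence on which
$$
n^{-1}\log(1/\alpha_n)\to\eta,\qquad n^{-1}\log(1/\beta_n)\to\upsilon,\qquad n/N_n\to\gamma\in[0,1).
$$
We claim that some law $R$ satisfies
$$
K(R)\le\gamma\eta,\qquad\mathrm{KL}(R\|P)\le\gamma\upsilon .\tag{6}
$$
If not, Lemma A.1 covers the compact set $\{R:\mathrm{KL}(R\|P)\le\gamma\upsilon\}$ by finitely many open sets on which the KEL test eventually rejects. On the complement of their union, the infimum of $\mathrm{KL}(\cdot\|P)$ exceeds $\gamma\upsilon$, because sublevel sets are compact. The type II error of the KEL test is then eventually below $\beta_n=e^{-N_n(\gamma\upsilon+o(1))}$, contrary to our supposition.

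Take $R$ as in (6) and $Q\in\mathcal P_0$ attaining $K(R)$. If $\eta>0$, choose $\kappa\in(\gamma\eta,\eta)$. By the law of large numbers,
$$
\mathbb E_R\varphi_n\le R\Big(\sum_{i\le n}\log\frac{dR}{dQ}(Z_i)>n\kappa\Big)+e^{n\kappa}\alpha_n\to0 .
$$
If $\eta=0$, then $R=Q$ and $\mathbb E_R\varphi_n\le1/2$. In the same way, $\mathbb E_R(1-\varphi_n)\to0$ if $\upsilon>0$, while $R=P$ and $\mathbb E_R(1-\varphi_n)\le1/2$ if $\upsilon=0$.

Since $P\ne Q$, the limits $\eta$ and $\upsilon$ are not both zero. Hence $1=\mathbb E_R\varphi_n+\mathbb E_R(1-\varphi_n)\le1/2+o(1)$, a contradiction.

For the last claim, let a test have errors at most $\alpha,\beta\le1/2$. Data processing gives
$$
n\,\mathrm{KL}(P\|Q)\ge\tfrac12\log(1/\alpha)-\log2,\qquad n\,\mathrm{KL}(Q'\|P)\ge\tfrac12\log(1/\beta)-\log2 .
$$
So $\alpha,\beta\ge e^{-An}$ holds automatically for some $A$. ∎

### A.3 Proof of Theorem 4.2

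For a function $\ell$, write $S_n=\sum_{i\le n}\ell(Z_i)$. The next lemma is also used in A.5.

**Lemma A.2.** *Let $Q\in\mathcal P_0$ and $t\in(0,1]$, and let $dR=e^{t\ell}dQ$ be a probability law. Suppose $|\ell|\le C_0$, $\operatorname{Var}_R\ell\ge1/C_0$, and $u=nt\,\mathbb E_R\ell\in[nt^2/C_0,\,C_0nt^2]$. If $u\ge u_0(C_0)$, every test $\varphi$ of level $e^{-u}$ satisfies*
$$
\mathbb E_R\big[(1-\varphi)\mathbf 1\{tS_n\ge u-2\log u\}\big]\ge u^{-1/2}.
$$

*Proof.* Under $R$, the variable $tS_n$ has mean $u$ and standard deviation of order $\sqrt u$. By the Berry–Esseen theorem, the event $F=\{u-2\log u\le tS_n\le u-\log u\}$ has probability at least $cu^{-1/2}\log u-Cn^{-1/2}$. Since $u\le C_0n$, this is at least $2u^{-1/2}$ for large $u$. On the other hand, $\mathbb E_R[\varphi\mathbf 1_F]=\mathbb E_Q[\varphi e^{tS_n}\mathbf 1_F]\le1/u$. ∎

Below, $c$, $C$ and the constants in $\asymp$ depend only on $B,\psi,\Theta$.

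**Step 1: least favorable laws.** Fix $\theta$ and $t$, and put
$$
y=\lambda_{\theta,t}^\top\psi,\quad \ell=t^{-1}\log(1+ty),\quad M=\mathbb E_Pe^{-\ell},\quad dQ=\frac{e^{-\ell}}M\,dP,\quad dR=(1+ty)\,dQ .
$$
By (2), $Q\in\mathcal P_\theta$. So $\mathbb E_Qy=0$, $R$ is a probability law, and
$$
dP=Me^{\ell}dQ=Me^{(1-t)\ell}dR.\tag{7}
$$
Uniformly in $t$, $y$ is bounded and $\ell$ is a bi-Lipschitz function of $y$ that vanishes at zero. The densities in (7) are therefore bounded above and below.

By (2), $\mathbb E_P[\psi|X]=\mathbb E_P[\psi(1-e^{-\ell})|X]$, so condition (i) gives $\mathbb E_Qy^2\asymp1$. It follows that
$$
\operatorname{Var}_R\ell\asymp1,\qquad t\,\mathbb E_R\ell=\mathbb E_Q[(1+ty)\log(1+ty)-ty]\asymp t^2.
$$
Second-order expansions in $y$ give
$$
\frac1M=\mathbb E_Q(1+ty)^{1/t}\ge1+c(1-t),\qquad\mathbb E_Q(1+ty)^{1/2}\le1-ct^2.\tag{8}
$$
Consequently, uniformly in $t\in(0,1]$,
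$$
\mathbb E_Pe^{-(1-t/2)\ell}=M\,\mathbb E_Q(1+ty)^{1/2}\le1-c.\tag{9}
$$
Finally, $1/2\le\mathbb E_P\varphi\le C^ne^{-u}$ shows that $u\le Cn$. By taking $C_*$ large in (3), we may therefore assume that $n$ is large and $\delta$ is small.

**Step 2: a bound on the competitor.** We show that for every $\theta$ there is $t\asymp\sqrt{u/n}$ with
$$
M^ne^{u(1-t)/t}\le\beta\exp\{Ct^{-1}\log(u+2)\}.\tag{10}
$$

If $u\le u_0$, take $t=\sqrt{u/n}$. Since $\mathbb E_Q\ell\ge-Ct$, Chebyshev's inequality gives $Q(S_n\ge-C\sqrt n)\ge3/4$. Also $\mathbb E_Q(1-\varphi)\ge1/2$. By (7), $\beta\ge M^ne^{-C\sqrt n}/4$, which gives (10).

Let $u>u_0$. The function $t\mapsto nt\,\mathbb E_R\ell$ is continuous and of order $nt^2$. If it equals $u$ at some $t$, then (7) and Lemma A.2 give
$$
\beta\ge M^n\exp\{(1-t)(u-2\log u)/t\}\,u^{-1/2},
$$
which gives (10).

Otherwise its value $u_1$ at $t=1$ satisfies $cn\le u_1<u$. Take $t=1$, so that $M=1$ and $R=P$. The test $\varphi$ also has level $e^{-u_1}$, so Lemma A.2 gives $\beta\ge u_1^{-1/2}\ge u^{-1/2}$. Again (10) holds.

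**Step 3: a bound on the KEL statistic.** Put $N=n+\Delta\le2n$ and $\rho=\rho_k(u\Lambda^2)$. Take a $1/N$-net of $\Theta$ with at most $CN^r$ points. For each net point $\theta$, choose $t$ by Step 2 and an approximation $\tilde\lambda\in\mathcal F^q$ of $\lambda_{\theta,t}$. Define $\tilde y,\tilde\ell,\tilde S_N$ from $\tilde\lambda$.

Let $\theta'$ be within $1/N$ of $\theta$, and put $a=(t\tilde\lambda,0)$. Then $a\in A_{\theta',L}$ for a constant $L$, and
$$
\sum_{i\le N}\log W_{a,\theta'}(Z_i)\ge t\tilde S_N-C,\qquad N\|a\|^2\le Cu\Lambda^2 .
$$
The matrix $G_{\theta'}$ is the Gram matrix of $h_{\theta'}$ plus the all-ones matrix. Use $\psi\psi^\top\preceq CI$, subadditivity of $\log\det(I+\cdot)$ on positive semidefinite matrices, and $\Gamma_k(Cy)\le C\Gamma_k(y)$ for $C\ge1$. These give
$$
\log\det(I+2^jG_{\theta'}/N)\le C\,\Gamma_k(2^j)+j+1.
$$
Optimizing over $j$ in (1) yields $T_N(\theta')\ge t\tilde S_N-C\rho$. Hence $T_N<u$ implies $t\tilde S_N<u+C\rho$ at some net point.

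**Step 4: comparison.** Fix a net point and put $\nu=1-t/2$. By Markov's inequality and independence,
$$
\mathbb E_P\big[\varphi\mathbf 1\{t\tilde S_N<u+C\rho\}\big]\le e^{\nu(u+C\rho)/t}\;\mathbb E_P\big[\varphi e^{-\nu\tilde S_n}\big]\;\big(\mathbb E_Pe^{-\nu\tilde\ell}\big)^{\Delta}.\tag{11}
$$
We have $\tilde\ell-\ell=(\tilde y-y)/(1+ty)+O(\delta^2)$. The leading term is $O(\delta)$, and its mean under $R$ is $\mathbb E_Q[(\tilde\lambda-\lambda)^\top\psi]=0$. So by (7),
$$
\mathbb E_Pe^{\ell-2\nu\tilde\ell}=M\,\mathbb E_Re^{-2\nu(\tilde\ell-\ell)}\le Me^{C\delta^2}.
$$
Also $\mathbb E_P[\varphi e^{-S_n}]=M^n\mathbb E_Q\varphi\le M^ne^{-u}$. By Cauchy–Schwarz, the middle factor in (11) is at most $M^ne^{-u/2+Cn\delta^2}$. By (9) and the smallness of $\delta$, the last factor is at most $e^{-c\Delta}$.

Now $\nu u/t-u/2=u(1-t)/t$, and $\rho\ge c\log(u+2)$ by the definition of $\rho_k$. Applying (10) and summing over the net gives
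$$
\mathbb E_P[\varphi\mathbf 1\{T_N<u\}]\le CN^r\beta\exp\big\{C\sqrt{n/u}\,\rho+Cn\delta^2-c\Delta\big\}.
$$
For $\log2\le u\le Cn$ we have $\log N\le C\sqrt{n/u}\,\log(u+2)$. This proves (4) when $C_*$ is large. ∎

### A.4 Proof of Corollary 4.1

**Case $s>d/2$.** Take $\mathcal F=H^s$, $\delta=0$ and $\Lambda=O(1)$. The unit ball of $H^s$ has uniform-norm metric entropy $O(\epsilon^{-d/s})$ (Birman and Solomyak, 1967).

Let $\mu_1\ge\mu_2\ge\dots$ be the eigenvalues of $n^{-1}[k(x_i,x_j)]$ for any design. The image of the unit ball in the empirical $L^2$ space contains a $j$-dimensional ball of radius $\sqrt{\mu_j}$. Covering it at half that radius takes at least $2^j$ balls, so $\mu_j\le Cj^{-2s/d}$. Hence $\Gamma_k(y)\le Cy^{d/(2s)}$ for $y\ge1$. Choosing $2^j\asymp u^{2s/(2s+d)}$ gives $\rho_k(u\Lambda^2)\le Cu^{d/(2s+d)}$.

**Case $s\le d/2$.** Choose $2^J\asymp n^{1/(2s+d)}$, and put
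$$
\Pi=\sum_{l=0}^J2^{l(d/2-s)},\qquad k=\Pi^{-1}\sum_{l=0}^J2^{l(d/2-s)}k_l,\qquad k_l(x,x')=e^{-4^l|x-x'|^2}.
$$
Extend $\lambda$ to a compactly supported $C^s$ function on $\mathbb R^d$. Its Littlewood–Paley pieces $\lambda_l$ have frequencies at most $C2^l$ and satisfy $\|\lambda_l\|_\infty+\|\lambda_l\|_2\le C2^{-ls}$. The Fourier formula for the Gaussian RKHS norm gives $\|\lambda_l\|_{k_l}^2\le C2^{l(d-2s)}$.

So $\tilde\lambda=\sum_{l\le J}\lambda_l$ has error $\delta\le C2^{-Js}$ and
$$
\|\tilde\lambda\|_k^2\le\Pi\sum_{l\le J}2^{-l(d/2-s)}\|\lambda_l\|^2_{k_l}\le C\Pi^2 .
$$
Since $\Gamma_k(y)\le y$, we have $\rho_k(y)\le C\sqrt y$ for $y\ge\log2$. The left side of (3) is then $O(\sqrt n\,\Pi+n2^{-2Js})$. This is $O(n^{d/(2s+d)})$ for $s<d/2$ and $O(\sqrt n\log n)$ for $s=d/2$. ∎

### A.5 Proof of Theorem 4.3

By adding unused observations, assume that $\varphi'$ uses $N=n+\Delta$ of them, with $0\le\Delta\le c\Delta_s\le n$.

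**The alternatives.** Fix a smooth nonzero $g_0$ with values in $[0,1]$, supported in $\{x_1<1/2\}$. Divide $[1/2,1]^d$ into $D$ equal cubes. Let $b_1,\dots,b_D$ be rescaled copies of one smooth bump with values in $[0,1]$, one inside each cube. For $\varepsilon\le1$ and $\sigma\in\{-1,1\}^D$, put
$$
g_\sigma=g_0+\varepsilon\sum_j\sigma_jb_j .
$$
Under $P_\sigma$, let $X$ be uniform and $\mathbb E[Y|X]=\tanh g_\sigma(X)$. Equation (2) is solved by $\lambda=t^{-1}\tanh(tg_\sigma)$. If $\varepsilon D^{s/d}=O(1)$, then $g_\sigma$, and hence $\lambda$, is bounded in $H^s\cap C^s$, so $P_\sigma\in\mathcal A_s(B)$.

In the notation of Step 1 of A.3,
$$
\ell_\sigma=Yg_\sigma(X)-t^{-1}\log\cosh(tg_\sigma(X)).
$$
Under $Q$, the sign $Y$ is symmetric given $X$, and $X$ has density proportional to $\cosh(tg_\sigma)^{1/t}/\cosh g_\sigma$. Since $|g_\sigma|$ does not depend on $\sigma$, neither do $Q$ and $M$. Because $|g_\sigma|\le1$, the constants of Step 1 depend only on $g_0$.

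Define $\ell_0$ from $g_0$ in the same way, and let $dR_0=e^{t\ell_0}dQ$. Write $S^\sigma$ and $S^0$ for the sums of $\ell_\sigma$ and $\ell_0$. Expanding as in Step 1 gives $\operatorname{Var}_{R_0}\ell_0\asymp1$ and $t\,\mathbb E_{R_0}\ell_0\asymp t^2$.

Once $D$ and $\varepsilon$ are fixed, continuity lets us choose $t$ with $Nt\,\mathbb E_{R_0}\ell_0=u$. Then $t\asymp\sqrt{u/n}$, which is small when $c$ is small.

**The oracle.** Reject when $tS_n^\sigma\ge u$. This test has level $e^{-u}$, because $e^{tS_n^\sigma}=\prod_i(1+Y_i\tanh tg_\sigma(X_i))$ has mean one under every null law. By (7), its type II error at $P_\sigma$ is at most
$$
\bar\beta=M^ne^{u(1-t)/t}.
$$
By (8), $\bar\beta\le\exp(-c'n+C\sqrt{nu})\le1/2$ for small $c$ and large $n$.

**An arbitrary test.** Put $U_j=\sum_{i\le N}Y_ib_j(X_i)$. Keep only the term $\sigma_j=\operatorname{sign}U_j$ in the average over $\sigma$, and use $\log\cosh y\le y^2/2$. This gives
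$$
2^{-D}\sum_\sigma e^{S_N^\sigma}\ge\exp\Big\{S_N^0+\varepsilon\sum_j|U_j|-D-Nt\varepsilon^2/2\Big\}.
$$
Under $R_0$, each $U_j$ is a sum of $N$ independent symmetric terms whose second and fourth moments are of order $1/D$. For $D\le N$, Hölder's inequality gives $\mathbb E|U_j|\ge2c_1\sqrt{N/D}$ for a constant $c_1>0$.

Changing one observation changes $\sum_j|U_j|$ by at most 2. By the bounded differences inequality, $\sum_j|U_j|\ge c_1\sqrt{ND}$ except with probability $e^{-c_1^2D/2}$. For both choices of $D$ below, this probability is at most $u^{-1/2}/2$ when $u_0$ and $n_0$ are large.

Change measure from $P_\sigma$ to $Q$ and then to $R_0$, and apply Lemma A.2 to $\ell_0$. We obtain
$$
\begin{aligned}
2^{-D}\sum_\sigma\mathbb E_{P_\sigma}(1-\varphi')&=M^N\,\mathbb E_{R_0}\Big[(1-\varphi')e^{-tS_N^0}\,2^{-D}\sum_\sigma e^{S_N^\sigma}\Big]\\
&\ge\bar\beta\exp\Big\{c_1\varepsilon\sqrt{ND}-\frac{Nt\varepsilon^2}2-D-\frac{C\log u}t-C\Delta\Big\}.
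\end{aligned}\tag{12}
$$

**Case $s\ge d/2$.** Take $D\asymp u^{d/(2s+d)}$ and $\varepsilon=\kappa\sqrt{D/u}$, where $\kappa$ is a small constant. Then $\varepsilon D^{s/d}=O(1)$. Since $Nt^2\asymp u$, the first two terms of the exponent in (12) total at least $(c_2\kappa-C\kappa^2)D/t\ge c_3D/t$. The third and fourth terms are each at most $c_3D/(4t)$ in size when $c$ is small and $u_0$ is large. Finally, $D/t\asymp\Delta_s(n,u)$.

**Case $s<d/2$.** Take $D\asymp n^{d/(2s+d)}$ and $\varepsilon=(4/c_1)\sqrt{D/N}$. Again $\varepsilon D^{s/d}=O(1)$, and $\varepsilon\le1$ for large $n$. The first three terms total $(3-8t/c_1^2)D\ge2D$ for small $c$. The fourth is $O(\sqrt n)=o(D)$.

In both cases the exponent in (12) is at least $c_4\Delta_s-C\Delta$. This exceeds $c\Delta_s$ once $c$ is small enough. Some $P_\sigma$ has type II error at least the average, which proves the theorem. ∎
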